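# A short proof of the surprisingly popular theorem for binary questions

Claude

*Autonomous unpublished manuscript*

**A majority can be wrong even when every voter reasons correctly. Prelec, Seung and McCoy [1] proposed choosing instead the 'surprisingly popular' answer, whose share of the vote exceeds the voters' average prediction of that share. Their main theorem concerns a binary question and an infinite panel of Bayesian respondents, with a common prior, a common voting cutoff and conditionally independent, identically distributed signals. If nobody is exactly indifferent and both answers receive votes, the surprisingly popular answer is correct. Here we prove this by one cancellation, one sum and one average. The proof examines only the answer that the prior does not favour, for which the required inequality holds one signal at a time. It also applies to more than two answers when the correct one has the smallest ratio of prior probability to cutoff, and shows that this answer is then among those underestimated.**

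Suppose a panel is asked whether Sydney is the capital of Australia, and that common knowledge favours yes by 3:1. A respondent with no further evidence will vote yes. Anyone who votes no must therefore have met with evidence that is more common in a world where no is correct. This is true of each such piece of evidence, so it is true of their total.

For example, let a vague memory of a purpose-built capital reach 35% of people if the answer is no and 10% if it is yes. Let firm knowledge of Canberra reach a further 10% if the answer is no and nobody otherwise. These two groups vote no, and the rest vote yes. Since 35 > 10 and 10 > 0, no gets more votes when it is correct (45%) than when it is not (10%). Respondents who are unsure of the answer predict something in between. Thus no loses the vote but beats the average prediction.

Every binary question can be treated in this way, because at least one of its answers starts without an advantage. Theorem 1 below makes the argument exact. It is Theorem 2 of the Supplementary Information of ref. 1, for any finite number of signals, any prior and any cutoff.

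The substance of the theorem is that an answer gets more votes when true than when false. The original proof establishes this by computing the beliefs of an observer who sees a vote but not the signal behind it, comparing these with the prior, and converting back through an odds ratio. We remove that calculation. The closing observation, that predictions lie between the two possible vote shares, is taken from ref. 1.

Later treatments avoid the difficulty in other ways. Schoenebeck and Tao [2, Theorem 3.1] give a brief proof for two directly reported signals, taking the inequality as an assumption. McCoy and Prelec [3] build it into their statistical model. Chen, Mueller-Frank and Pai [4] and Libgober [5] study different procedures, which use reported beliefs and linear algebra.

The inequality itself is classical. A cutoff vote is a likelihood ratio test, and the power of a nontrivial test of this kind exceeds its size [6, Corollary 3.2.1]. Checking this term by term, according to whether the threshold is above or below one, is a folklore device in statistics, and we claim no credit for it. Our contribution is to apply it to the surprisingly popular theorem. The published proof is already short, so the saving is a matter of a few steps, but we know of no simpler proof at this generality. No result from the cited works is used below.

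## 1 Theory

After setting out the model of ref. 1, we prove the main theorem in Section 1.2. Sections 1.3 and 1.4 concern multiple-choice questions and are not needed for that proof.

### 1.1 Model

There are $m$ possible worlds, or answers, $a_1,\dots,a_m$, and $n$ possible signals $s_1,\dots,s_n$. Respondents know the joint distribution $p(s,a_i)$, in which every world and every signal has positive probability. They do not know the actual world $a_{i^*}$. Given the world, their signals are independent and identically distributed.

A respondent with signal $s$ casts the vote $V(s)$, where $v_i$ denotes a vote for $a_i$. The panel is infinite, so in world $a_j$ answer $a_i$ receives the share

$$p(v_i\mid a_j)=\sum_{s:\,V(s)=v_i}p(s\mid a_j).$$

The respondent's prediction of this share is its expectation,

$$p(v_i\mid s)=\sum_j p(v_i\mid a_j)\,p(a_j\mid s). \tag{1}$$

An answer is *surprisingly popular* if its actual share $p(v_i\mid a_{i^*})$ strictly exceeds the average prediction $\sum_s p(v_i\mid s)\,p(s\mid a_{i^*})$.

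Except in Section 1.3, votes follow the cutoff rule of ref. 1. Given positive cutoffs $c_i$ with sum one, a respondent chooses the answer that maximizes $p(a_i\mid s)/c_i$. The chosen answer therefore has positive posterior probability. Multiplying by $p(s)$, we can state the rule as:

$$\text{vote for the answer that maximizes } w_i\,p(s\mid a_i),\qquad w_i=p(a_i)/c_i>0. \tag{2}$$

The binary rule of ref. 1 is defined by strict inequalities, and we likewise take the maximizer to be unique. Ties are discussed after Theorem 1.

### 1.2 The case m = 2, n ≥ 2

**Theorem 1** (ref. 1, Theorem 2). *Let $m=2$, and let votes follow a cutoff rule without ties. If both answers receive votes in the actual world, then the correct answer is surprisingly popular.*

*Proof.* Number the answers so that $w_1\le w_2$. Every signal $s$ that produces a vote for $a_1$ satisfies

$$w_1\,p(s\mid a_1)>w_2\,p(s\mid a_2)\ge w_1\,p(s\mid a_2).$$

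Cancel $w_1$ and sum over these signals, of which there is at least one:

$$p(v_1\mid a_1)>p(v_1\mid a_2),\quad\text{or equivalently}\quad p(v_2\mid a_2)>p(v_2\mid a_1). \tag{3}$$

So whichever answer is correct, its actual share exceeds its counterfactual share. By (1), every prediction is a weighted average of these two shares, and the incorrect voters put positive weight on the smaller one. Hence the average prediction is below the actual share. ∎

Shares and predictions both sum to one, so the incorrect answer is overestimated and the algorithm selects the correct answer alone.

In ref. 1, inequality (3) is reached through the pooled posteriors $p(a_i\mid v_j)$, in three steps:

1. The inequalities on both sides of the cutoff are transferred from signals to votes.
2. The prior is expanded as an average of pooled posteriors, giving $p(a_{i^*}\mid v_{i^*})>p(a_{i^*})$.
3. The ratio of the two shares in (3) is rewritten as a ratio of posterior odds to prior odds.

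None of these steps occurs above. The third also presupposes $p(a_{i^*}\mid v_{i^*})<1$, which fails when all the correct voters are certain. That case needs no separate treatment here.

The hypothesis on votes is the one used in ref. 1. The statement there asks only that some respondents vote incorrectly, but the proof conditions on a correct vote, so some signal must produce one. Such a signal gives the actual world positive probability, and therefore occurs in it. The requirement cannot be dropped, since a share of zero cannot be underestimated.

Ties can be allowed, and broken by any fixed function of the signal, provided the two worlds have different signal distributions. The argument then gives $p(s\mid a_1)\ge p(s\mid a_2)$ for each signal producing $v_1$, and one strict inequality suffices. If none were strict, such a signal would have $p(s\mid a_1)=p(s\mid a_2)>0$, forcing $w_1=w_2$ by (2). Every signal would then satisfy $p(s\mid a_1)\le p(s\mid a_2)$, and the two distributions would coincide. The proviso is necessary, because with identical distributions every prediction is exact.

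### 1.3 The case m = n > 2

For multiple-choice questions with one signal per answer, ref. 1 ranks answers by the prediction-normalized vote

$$\bar V(k)=p(v_k\mid a_{i^*})\sum_j\frac{p(v_j\mid s_k)}{p(v_k\mid s_j)},$$

where $0/0$ is read as $0$. We include this extension for completeness. The computation is that of ref. 1, condensed, but the statement needs a positivity assumption that is absent there.

**Theorem 2** (compare ref. 1, Theorem 3). *Let $m=n$, $V(s_i)=v_i$ for all $i$, and $p(a_i\mid s_i)>p(a_i\mid s_j)$ for all $j\ne i$. Suppose also that $p(v_j\mid s_{i^*})>0$ for all $j$. Then $\bar V(i^*)>\bar V(k)$ for every $k\ne i^*$.*

*Proof.* The probability that two given respondents receive $s_k$ and $s_j$, respectively, equals both $p(v_j\mid s_k)p(s_k)$ and $p(v_k\mid s_j)p(s_j)$. Each ratio in the sum is therefore either $p(s_j)/p(s_k)$ or $0/0$. Hence

$$\bar V(k)\le\frac{p(s_k\mid a_{i^*})}{p(s_k)}=\frac{p(a_{i^*}\mid s_k)}{p(a_{i^*})}.$$

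Equality holds at $k=i^*$, where no ratio is $0/0$, and $k=i^*$ is the unique maximizer of the right-hand side. ∎

The added assumption holds whenever every signal is possible in every world, as in the formulation of Hosseini et al. [7]. To see that it cannot simply be omitted, take

$$p(s_k,a_i)=\frac1{25}\begin{pmatrix}1&0&0\\1&2&1\\0&0&20\end{pmatrix},$$

with signals as rows and worlds as columns. The other hypotheses hold. Yet if $a_1$ is correct, then $\bar V(1)=\tfrac12(1+4+0)=\tfrac52$ is smaller than $\bar V(2)=\tfrac12(\tfrac14+1+5)=\tfrac{25}{8}$.

### 1.4 The case m, n ≥ 2

We return to cutoff voting. The cancellation in Theorem 1 works against any number of rival answers. The assumption $m=2$ was needed only to pass from the answer of least weight to the other one.

**Theorem 3.** *Let $m\ge2$, and let votes follow a cutoff rule without ties. Suppose that the correct answer minimizes $w_i=p(a_i)/c_i$ and that its actual share is strictly between $0$ and $1$. Then it is surprisingly popular.*

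*Proof.* For $j\ne i^*$, every signal producing a correct vote satisfies

$$w_{i^*}\,p(s\mid a_{i^*})>w_j\,p(s\mid a_j)\ge w_{i^*}\,p(s\mid a_j).$$

Cancelling and summing gives $p(v_{i^*}\mid a_{i^*})>p(v_{i^*}\mid a_j)$. By (1), no prediction exceeds the actual share, and those of the incorrect voters fall below it. ∎

If the cutoffs equal the prior probabilities, all weights are one and the condition on weights holds whichever answer is correct. Voting for the most probable answer under a uniform prior is an example. The theorem does not exclude that other answers are surprisingly popular too.

An unproved remark following Theorem 2 of ref. 1 asserts that the correct answer is underestimated for $m>2$ under cutoff voting, with no condition on the weights. Some condition is needed. Take equal cutoffs and

$$p(s_k,a_i)=\frac1{24}\begin{pmatrix}4&3&3\\3&4&0\\3&0&4\end{pmatrix}.$$

Signal $s_k$ produces a vote for $a_k$. Answer $a_1$ receives $2/5$ of the votes in its own world and $3/7$ in each of the others. No respondent is certain of $a_1$, so when $a_1$ is correct, every respondent overestimates its share. Theorem 1 therefore does not extend as stated to three answers.
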